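# The sharp sample-size threshold for randomized quadrature weights through cross-fitted least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadrature rules on independent random nodes that are exact on an $N$-dimensional space and whose weights are within a relative tolerance $\sigma\in(0,1]$ of the importance sampling weights. For fixed $\sigma$ and $N\to\infty$, we show that the number of nodes needed for success with probability $1-\xi\ge 1/2$, for the worst space and the best sampler, is
$$(1+o(1))\,\frac{1+\sigma}{\sigma-\log(1+\sigma)}\;N\log(N/\xi).$$
The upper bound is attained by a cross-fitted least squares rule with closed-form weights, on nodes drawn from a Lewis density. It holds for real- and complex-valued spaces and needs no admissibility condition. The lower bound holds for every sampler and every way of choosing the weights. We also give finite-sample bounds for other samplers, including induced sampling.

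## 1. Introduction

Let $V\subset L^2_\mu(D)$ have dimension $N$, and let $\mathcal L\in V^*$ have Riesz representer $L$. If $x_1,\dots,x_M$ are drawn independently from a probability measure $d\rho=\tau^2d\mu$, then importance sampling estimates $\mathcal L$ with the weights $\omega(x_m)/M$, where $\omega=\overline L/\tau^2$. We look for a correction of these weights that achieves exactness and is small at every node:
$$\mathcal Q_M(v):=\sum_{m=1}^Mw_mv(x_m)=\mathcal L(v)\quad(v\in V),\qquad |Mw_m-\omega(x_m)|\le\sigma|\omega(x_m)|\quad(1\le m\le M).\tag{1.1}$$
Such a rule inherits the stability of importance sampling. If $L\ge0$, $\sigma\le1$ and the weights are real, then they are nonnegative, and pruning yields a Tchakaloff rule.

Migliorati and Nobile [8] obtained positive weights from least squares, with a sample size at least quadratic in $N$. Bělík, Narayan and Turnage [2, Theorem 4] proved (1.1) for least squares weights in a much more general setting. They assume "relative admissibility", and their sample size is of order $QJ\sigma^{-2}\log(N/\xi)$, where $Q\ge N$ and $J$ is an implicit threshold. Neumayer, Schäfer and Ullrich [10] then showed that admissibility is not needed for suitable weights to exist. For real spaces and $\sigma\le1/2$, they find weights by linear programming on $34\sigma^{-2}N\log(4N/\xi)$ nodes drawn from the Lewis density.

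Two questions remain. How many nodes does (1.1) require, including the constant and its dependence on $\sigma$? Can that number be reached by least squares? We answer both. The relevant rate is
$$\mathcal I(\sigma):=\frac{\sigma-\log(1+\sigma)}{1+\sigma}.\tag{1.2}$$

### 1.1. Summary of contributions

- *Weight approximation at the optimal rate.* For a stability parameter $R$ and a suitable fixed number of folds, a cross-fitted least squares rule fails (1.1) with probability at most $CR\,e^{-(1-\epsilon)\mathcal I(\sigma)M/R}$. Every space has a sampler with $R\le N$. See Theorem 1 and Lemma 4.
- *A matching lower bound.* In the worst case, no sampler and no choice of weights improves on $\mathcal I(\sigma)$. See Theorem 2 and Corollary 5.
- *Removal of admissibility.* For the samplers of [2], our quantitative bound needs only one threshold $J$ with $Qp_J<1$, where $p_J$ is the tail probability used there. Under a nonvanishing condition on $L$, admissibility is necessary for the original rule to succeed with probability tending to one. See Lemma 4 and Proposition 7.

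Section 2 states the results. Section 3 derives the rule, Section 4 proves the upper bounds, and Section 5 proves the lower bound. Section 6 concludes, and technical proofs are in the appendix.

## 2. Setup and main results

### 2.1. Notation

We write $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ for Euclidean and spectral norms. Elements of $V$ are fixed, pointwise-defined, complex-valued functions, and
$$\mathcal L(v)=\int_D\overline Lv\,d\mu .$$
Except in Lemma 4(b) and Section 2.6, we need only that $\overline LV$ is a nonzero subspace of $L^1_\mu$. Thus $L$ can be the Riesz representer of a nonzero functional, as in [2], or $L\equiv1$ with $V\subset L^1_\mu$, as in [10]. Let $n\le N$ be the dimension of $\overline LV$ in $L^1_\mu$, and let $D_0$ be the set of points at which some element of $\overline LV$ is nonzero.

A *sampler* is a probability density $\tau^2$ that is positive almost everywhere on $D_0$. A *fitting weight* is a measurable $h\ge0$, positive almost everywhere on $D_0$, with $\int|Lv|^2h^{-1}d\mu<\infty$ for all $v\in V$. Choose $\mathbf v=(v_1,\dots,v_n)^T$ in $V^n$ with $\int|L|^2\mathbf v\mathbf v^*h^{-1}d\mu=\mathbf I$. With the convention $0/0=0$, define
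$$\boldsymbol\psi=\frac{\overline L\,\mathbf v}{h},\qquad y=\frac h{\tau^2},\qquad\boldsymbol\ell=(\mathcal L(v_j))_{j=1}^n .$$
Then $y\boldsymbol\psi=\omega\mathbf v$ holds $\rho$-almost surely, and
$$\mathbb E_\rho[y\boldsymbol\psi]=\boldsymbol\ell,\qquad\mathbb E_\rho[y\boldsymbol\psi\boldsymbol\psi^*]=\mathbf I.\tag{2.1}$$
Our stability parameter is
$$R:=\Big(\operatorname*{ess\,sup}_\rho y\Big)\Big(\operatorname*{ess\,sup}_\rho\|\boldsymbol\psi\|^2\Big).$$
Taking the trace in (2.1) shows that $R\ge n$.

### 2.2. The main procedure: cross-fitted least squares quadrature

Let $M\ge P\ge2$. Partition $[M]$ into *folds* $F_1,\dots,F_P$ whose sizes differ by at most one. Given an integrand $u$, fit it on the nodes outside each fold:
$$u_i=\operatorname*{argmin}_{v\in\operatorname{span}\{v_j\}}\ \sum_{m\notin F_i}\frac{|L(x_m)|^2}{h(x_m)\tau^2(x_m)}\,|u(x_m)-v(x_m)|^2,$$
omitting nodes where $h=0$. Use $u_i$ as a control variate on $F_i$:
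$$\mathcal Q_M(u)=\sum_{i=1}^P\Big[\frac{|F_i|}M\mathcal L(u_i)+\frac1M\sum_{m\in F_i}\omega(x_m)\,(u-u_i)(x_m)\Big].\tag{2.2}$$
The rule is *well-defined* if every $u_i$ is unique. Its weights, given in (3.1), require $P$ linear solves of size $n$.

In the setting of [2] with $L\ne0$ almost everywhere, taking $h=|L|^2$ and replacing every $u_i$ by the fit on all nodes recovers the rule studied there.

### 2.3. Main results: weight approximation

**Theorem 1 (Finite-sample weight approximation).** *Let $\sigma\in(0,1]$ and $\epsilon\in(0,1)$. There are $P\ge2$ and $C\geq 1$, depending only on $\sigma$ and $\epsilon$, with the following property. If $R<\infty$ and $M\ge P$, then the $P$-fold rule (2.2) is well-defined and satisfies (1.1), except on an event of probability at most*
$$CR\exp\Big(-(1-\epsilon)\,\mathcal I(\sigma)\frac MR\Big).$$

**Theorem 2 (Optimality of the rate).** *Let $\sigma\in(0,1]$ and $\epsilon\in(0,1)$. There are $c>0$ and $N_0$, depending only on $\sigma$ and $\epsilon$, with the following property. Let $N\ge N_0$, let $\mu$ be uniform on $D=[N]$, and take $V=\mathbb C^N$ and $L\equiv1$. For every sampler and every $M$, the probability that there exist weights satisfying (1.1) is at most*
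$$\exp\Big(-cN\,e^{-(1+\epsilon)\mathcal I(\sigma)M/N}\Big).$$
*Moreover, for every $\Gamma\ge1$ there is a sampler with $R=\Gamma N$, for $h\equiv1$, for which this bound holds with $M/N$ replaced by $M/R$.*

The constants $P$ and $C$ produced by the proof of Theorem 1 are large. Two folds already give the right order, with explicit constants.

**Proposition 3 (Two folds).** *Let $\sigma\in(0,1]$, $\xi\in(0,1)$ and $R<\infty$. If $M$ is even and $M\ge20\sigma^{-2}R\log(10M/\xi)$, then the two-fold rule is well-defined and satisfies (1.1) with probability at least $1-\xi$.*

### 2.4. Choice of sampler and fitting weight

When $L\in V$ is the Riesz representer and $\{\varphi_j\}$ is an orthonormal basis of $V$, we use the quantities of [2]:
$$k=\sum_{j=1}^N|\varphi_j|^2,\quad Q=\operatorname*{ess\,sup}_\rho\frac k{\tau^2},\quad\cos\gamma=\frac{|L|}{\|L\|_{L^2_\mu}\sqrt k},\quad p_J=\rho(\cos\gamma\le J^{-1/2}).$$
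Here $\cos\gamma=1$ where $k=0$, and $\tau^2>0$ almost everywhere on $\{k>0\}$. Relative admissibility means that $Q<\infty$ and $Jp_J\to0$ as $J\to\infty$. The induced sampler $\tau^2=k/N$ has $Q=N$.

**Lemma 4 (Bounds on $R$).**

*(a) (Lewis [7]) There is a probability density $\varrho$ that is a fitting weight with $\|\boldsymbol\psi\|^2=n$ on $D_0$. Hence $h=\varrho$ and $\tau^2\ge\varrho/\Gamma$ give $R\le\Gamma N$.*

*(b) In the setting of [2], normalize $\|L\|_{L^2_\mu}=1$. If $Q<\infty$, $J\ge1$ and $Qp_J<1$, then $h=|L|\max\{|L|,\sqrt{k/J}\}$ gives $R\le QJ/(1-Qp_J)$.*

The proof is in Appendix A.2. We call $\varrho$ the Lewis density.

Let $M^*(N,\sigma,\xi)$ be the least $M_0$ with the following property. Every $(\mu,V,L)$ with $\dim V=N$ has a sampler for which, for each $M\ge M_0$, weights satisfying (1.1) exist with probability at least $1-\xi$.

**Corollary 5 (The threshold).** *For fixed $\sigma\in(0,1]$, as $N\to\infty$ and uniformly in $\xi\in(0,1/2]$,*
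$$M^*(N,\sigma,\xi)=(1+o(1))\,\frac{N\log(N/\xi)}{\mathcal I(\sigma)}.$$
*The upper bound is attained by (2.2) with $h=\tau^2=\varrho$, with $P$ chosen as in Theorem 1.*

*Proof.* The bound in Theorem 1 increases with $R$, and $R\le N$. After enlarging $C$ so that $C\ge e^P$, every $M\ge N\log(CN/\xi)/((1-\epsilon)\mathcal I(\sigma))$ suffices. Since $-\log(1-\xi)\le2\xi$, Theorem 2 forces $M\ge N\log(cN/2\xi)/((1+\epsilon)\mathcal I(\sigma))$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

### 2.5. Main results: stable and positive quadrature

For a positive approximation weight $\mathsf W$, the condition number of [2] satisfies $\kappa_{\mathsf W}(\mathcal Q_M)\le\sum_m|w_m|/\mathsf W(x_m)$.

**Corollary 6.** *Let $h=\varrho$ and $\sigma\in(0,1]$. Each statement below holds on the event of Theorem 1 or Proposition 3.*

*(a) If $L/\mathsf W\in L^1_\mu$, $\theta\in(0,1)$ and*
$$\tau^2=\theta\varrho+(1-\theta)\frac{|L|/\mathsf W}{\|L/\mathsf W\|_{L^1_\mu}},$$
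*then $R\le N/\theta$ and $\kappa_{\mathsf W}(\mathcal Q_M)\le\frac{1+\sigma}{1-\theta}\|L/\mathsf W\|_{L^1_\mu}$.*

*(b) If $V$ is closed under conjugation, $L\ge0$ and $\tau^2=\varrho$, then the weights are nonnegative. They can be pruned to a positive rule with at most $N$ nodes that is exact on $V$.*

*Proof.* In (a), $|\omega|/\mathsf W\le\|L/\mathsf W\|_{L^1_\mu}/(1-\theta)$ pointwise, and we apply (1.1). In (b), the $v_j$ can be chosen real, so the weights (3.1) are real. They are nonnegative by (1.1). Apply Carathéodory–Steinitz pruning [2, Section 5]. ∎

The mixture in (a) is adapted from [2, Section 2.7.1].

### 2.6. Discussion: relative admissibility

The next result shows why the rule of [2] has to be modified. Its proof is in Appendix A.3.

**Proposition 7 (Necessity of admissibility for the original rule).** *In the setting of [2], suppose that $Q<\infty$, that $L\ne0$ almost everywhere on $\{k>0\}$, and that $\limsup_{J\to\infty}Jp_J>0$. Then for every $\sigma>0$, the probability that the least squares rule of [2] satisfies (1.1) does not tend to one as $M\to\infty$.*

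An example is $V=\operatorname{span}\{1,x\}$ and $L(x)=x$, with $\rho=\mu$ uniform on $[0,1]$. Here $p_J\asymp J^{-1/2}$, so Proposition 7 applies. Lemma 4(b) nevertheless gives $R<\infty$.

In fact, the two-fold rule with $h=\varrho$ satisfies (1.1) with probability tending to one for every sampler and every $\sigma>0$, even if $R=\infty$. Indeed, $\boldsymbol\psi$ is bounded and $y\in L^1_\rho$, so the law of large numbers sends the correction in (3.1) to zero in probability, uniformly in $m$.

### 2.7. Comparison to results in [2, 8, 10]

*Comparison with [2].* The threshold $J$ in [2] must satisfy $QJp_J\lesssim\sigma^2\xi/\log(N/\xi)$. We need only $Qp_J\le1/2$ to obtain $R\le2QJ$ for the same sampler.

Suppose, for example, that $C_r=\mathbb E_\rho(\cos\gamma)^{-r}<\infty$ for some $r>0$. Markov's inequality allows $J=(2QC_r)^{2/r}$, and Proposition 3 then requires
$$M\gtrsim C_r^{2/r}Q^{1+2/r}\sigma^{-2}\log(M/\xi),$$
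with a constant depending on $r$. The corresponding bound in [2, Lemma 5] needs $r>2$ and is of order $(C_r/\xi)^{2/(r-2)}(Q\sigma^{-2}\log(N/\xi))^{r/(r-2)}$. We do not treat the absolute-error variant of [2].

*Comparison with [10].* The use of the Lewis density for this problem, and the optimality of the order $N\log N$, are due to [10]. Their proof combines duality with $L^1$ discretization, in the tradition of [4, 12]. We replace their linear program by a formula, allow complex data, and determine the constant.

At $\sigma=1/2$ their coefficient of $N\log N$ is $134$, and the optimal one is $1/\mathcal I(1/2)\approx15.87$. For $\sigma\le1/2$ their coefficient is $34\sigma^{-2}$. The optimal one is less than $4\sigma^{-2}$, and is asymptotic to $2\sigma^{-2}$ as $\sigma\to0$.

Our sample sizes contain $\log R$ or $\log M$ where [2, 10] have $\log N$. For fixed $\sigma$, this does not affect the leading term when $R=O(N)$. It is a loss when $R$ is much larger.

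*Sources of the method.* Sample splitting for control variates appears in [1], and for least squares cubature in [8]. The term cross-fitting is from [3]. Splitting removes the dependence between an inverse Gramian and the residual on which it acts; see [5] on the bias of such inverses. Lemma 11 is a standard stochastic gradient estimate [9], which we use in a variant of the ghost-sample argument of [14].

## 3. Cross-fitted least squares approximations

Write $\boldsymbol\psi_m=\boldsymbol\psi(x_m)$ and $y_m=y(x_m)$, and set
$$\mathbf X_m=\frac{y_m}M\boldsymbol\psi_m\boldsymbol\psi_m^*,\qquad\mathbf r_m=\frac{y_m\boldsymbol\psi_m-\boldsymbol\ell}M.$$
For $B\subset[M]$, let $\mathbf G(B)=\sum_{m\in B}\mathbf X_m$ and $\mathbf r(B)=\sum_{m\in B}\mathbf r_m$. Put $\mathbf G_i=\mathbf G([M]\setminus F_i)$.

**Lemma 8 (Weights and exactness).** *Almost surely, if every $\mathbf G_i$ is invertible, then (2.2) is well-defined and exact on $V$, with weights*
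$$w_m=\frac{\omega(x_m)}M\,c_m,\qquad c_m=1-\sum_{i:\,m\notin F_i}\boldsymbol\psi_m^*\mathbf G_i^{-1}\mathbf r(F_i).\tag{3.1}$$

*Proof.* Write $u_i=\boldsymbol\beta_i^T\mathbf v$. The normal equations give
$$\boldsymbol\beta_i^T=\frac1M\sum_{m\notin F_i}\omega(x_m)u(x_m)\,\boldsymbol\psi_m^*\mathbf G_i^{-1}.$$
The right side of (2.2) equals $\frac1M\sum_m\omega(x_m)u(x_m)-\sum_i\boldsymbol\beta_i^T\mathbf r(F_i)$, which proves (3.1).

If $u=v_j$, then every $u_i$ equals $u$, so the rule is exact on $\operatorname{span}\{v_j\}$. A complement of this span consists of the $v\in V$ with $\overline Lv=0$ almost everywhere. For these $v$ we have $\mathcal L(v)=0$, and $\omega v$ almost surely vanishes at every node. ∎

Multiplying $h$ by a constant changes neither $c_m$ nor $R$. From now on we assume $R<\infty$ and normalize so that
$$\|\boldsymbol\psi\|\le1,\qquad0\le y\le R,\qquad\lambda:=M/R.$$
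In particular, $\|\mathbf X_m\|\le1/\lambda$. With $s=y/R\in[0,1]$, (2.1) gives
$$\mathbb E_\rho\big[s\,|\mathbf z^*\boldsymbol\psi|^2\big]=\|\mathbf z\|^2/R\qquad(\mathbf z\in\mathbb C^n).\tag{3.2}$$

## 4. Concentration results

The idea of the proof is as follows. If $\mathbf a=\mathbf G^{-1}\mathbf b$ for a positive definite $\mathbf G$ and a unit vector $\mathbf b$, then $\mathbf a^*\mathbf G\mathbf a\le\|\mathbf a\|$. For $\mathbf z=\mathbf a/\|\mathbf a\|$, this gives $|\mathbf a^*\mathbf r|\le|\mathbf z^*\mathbf r|/\mathbf z^*\mathbf G\mathbf z$.

For a fixed $\mathbf z$, that ratio has tail rate at least $\mathcal I(\sigma)$ (Lemma 10). The relevant $\mathbf z$ depends on the sample, but it can be predicted from a fraction $O(1/\lambda)$ of the nodes (Lemma 11). Cross-fitting lets us control the prediction error.

### 4.1. Concentration of the Gramians

Let $H(t)=1-t+t\log t$. Then $\mathcal I(\sigma)=H(1/(1+\sigma))$, and $\mathcal I$ is continuous and increasing, with $\mathcal I(1)<1$.

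If $|B|=\beta M>0$, then $\mathbb E\,\mathbf G(B)=\beta\mathbf I$. The matrix Chernoff inequality [13, Theorem 1.1] states that
$$\begin{aligned}\Pr[\mathbf G(B)\not\succeq t\mathbf I]&\le n\,e^{-\lambda\beta H(t/\beta)}&&(0<t\le\beta),\\ \Pr[\|\mathbf G(B)\|>t]&\le n\,e^{-\lambda\beta H(t/\beta)}&&(t\ge\beta).\end{aligned}\tag{4.1}$$

### 4.2. Bounds in fixed directions

**Lemma 9.** *Let $B\subset[M]$ and the vectors $\mathbf z_m$, $m\in B$, be deterministic. If $t>0$ satisfies $|B|(e^{4/t}-1-4/t)\le M$, then*
$$\Pr\Big[\Big|\sum_{m\in B}\mathbf z_m^*\mathbf r_m\Big|>t\max_{m\in B}\|\mathbf z_m\|\Big]\le4e^{-\lambda}.$$
*In particular, $t=4$ is always allowed.*

*Proof.* We may assume $\max\|\mathbf z_m\|=1$. Let $W=\operatorname{Re}\mathbf z_m^*\boldsymbol\psi$. Then $\lambda\operatorname{Re}\mathbf z_m^*\mathbf r_m$ has the law of $sW-\mathbb E[sW]$, and $|sW|\le1$. By $\log x\le x-1$ and (3.2), for $\theta>0$,
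$$\log\mathbb E\,e^{\theta\lambda\operatorname{Re}\mathbf z_m^*\mathbf r_m}\le\mathbb E[e^{\theta sW}-1-\theta sW]\le\frac{e^\theta-1-\theta}R.\tag{4.2}$$
Markov's inequality with $\theta=4/t$ bounds $\Pr[\operatorname{Re}\sum\mathbf z_m^*\mathbf r_m>t/2]$ by $e^{-2\lambda+\lambda}$. Apply this after multiplying the $\mathbf z_m$ by each of $\pm1,\pm i$. ∎

**Lemma 10 (Self-normalized bound).** *For $\sigma\in(0,1]$, a deterministic unit vector $\mathbf z$ and a deterministic $B\subset[M]$,*
$$\Pr\big[\operatorname{Re}\mathbf z^*\mathbf r(B)\ge\sigma\,\mathbf z^*\mathbf G(B)\mathbf z\big]\le e^{-\mathcal I(\sigma)|B|/R}.$$

*Proof.* Put $\theta=\log(1+\sigma)/(1+\sigma)$. We show in Appendix A.1 that
$$e^{\theta(w-\sigma a^2)}-1-\theta w\le-\mathcal I(\sigma)a^2\qquad(|w|\le a\le1).\tag{4.3}$$
Let $W=\operatorname{Re}\mathbf z^*\boldsymbol\psi$ and $A=|\mathbf z^*\boldsymbol\psi|$. The quantity $\lambda(\operatorname{Re}\mathbf z^*\mathbf r(B)-\sigma\mathbf z^*\mathbf G(B)\mathbf z)$ is a sum of $|B|$ independent copies of
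$$Z=s(W-\sigma A^2)-\mathbb E[sW].$$
By convexity, $e^{sx}-1\le s(e^x-1)$ for $s\in[0,1]$. Together with (4.3) and (3.2), this gives
$$\log\mathbb Ee^{\theta Z}\le\mathbb E\big[s\big(e^{\theta(W-\sigma A^2)}-1-\theta W\big)\big]\le-\mathcal I(\sigma)\,\mathbb E[sA^2]=-\mathcal I(\sigma)/R.$$
Markov's inequality finishes the proof. ∎

### 4.3. Solving the normal equations from few nodes

The following iteration is a device for the proof. It is not part of the quadrature procedure.

**Lemma 11.** *Let $\mathbf Y_1,\dots,\mathbf Y_M$ be deterministic positive semidefinite matrices with $\|\mathbf Y_j\|\le R/M$ and $\mathbf S:=\sum_j\mathbf Y_j\succeq\frac14\mathbf I$. Let $\|\mathbf b\|=1$ and $0<\alpha\le1/2$, and let $j_1,j_2,\dots$ be independent and uniform on $[M]$. Define*
$$\mathbf z_0=0,\qquad\mathbf z_t=\mathbf z_{t-1}+\frac\alpha R\big(\mathbf b-M\mathbf Y_{j_t}\mathbf z_{t-1}\big).\tag{4.4}$$
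*If $T=\lceil4R\alpha^{-1}\log(1/\alpha)\rceil$, then $\mathbb E\|\mathbf z_T-\mathbf S^{-1}\mathbf b\|^2\le48\alpha$.*

*Proof.* Put $\mathbf a=\mathbf S^{-1}\mathbf b$, $\mathbf e=\mathbf z_{t-1}-\mathbf a$ and $\mathbf Y=M\mathbf Y_{j_t}$. Then
$$\mathbf z_t-\mathbf a=\mathbf e-\frac\alpha R\big(\mathbf Y\mathbf e+(\mathbf Y-\mathbf S)\mathbf a\big).$$
We have $\mathbb E\mathbf Y=\mathbf S$, $\mathbb E\mathbf Y^2\preceq R\mathbf S$ and $\mathbf a^*\mathbf S\mathbf a\le4$. Conditionally on $\mathbf z_{t-1}$,
$$\begin{aligned}\mathbb E\|\mathbf z_t-\mathbf a\|^2&\le\|\mathbf e\|^2-\frac{2\alpha}R\mathbf e^*\mathbf S\mathbf e+\frac{2\alpha^2}R\big(\mathbf e^*\mathbf S\mathbf e+\mathbf a^*\mathbf S\mathbf a\big)\\&\le\Big(1-\frac\alpha{4R}\Big)\|\mathbf e\|^2+\frac{8\alpha^2}R .\end{aligned}$$
Iterating from $\|\mathbf a\|^2\le16$ gives the bound $16e^{-\alpha T/(4R)}+32\alpha\le48\alpha$. ∎

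### 4.4. Finite-sample weight approximation

*Proof of Theorem 1.* Choose $\delta\in(0,\sigma/100]$ so small that
$$\sigma':=\frac{(1-\delta)(\sigma-77\delta)}{1+4\delta}\quad\text{satisfies}\quad(1-\delta)\,\mathcal I(\sigma')\ge(1-\epsilon/2)\,\mathcal I(\sigma).$$
Set
$$P=\lceil2\delta^{-1}e^{1+1/\delta}\rceil,\qquad\eta=\delta/P,\qquad\alpha=\eta^2/(96P),$$
and let $T$ be as in Lemma 11.

Since $R\ge1$, the ratio $T/R$ is bounded in terms of $\delta$. There is therefore $\lambda_0=\lambda_0(\delta)$ such that $\lambda\ge\lambda_0$ implies
$$Te^{4/\eta}\le M,\qquad T\le\delta M/2.\tag{4.5}$$
For $\lambda<\lambda_0$ the theorem is trivial once $C\ge e^{\lambda_0}$. We assume (4.5).

**Step 1: The Gramians.** Let $\mathcal G$ be the event that $\mathbf G([M])\succeq\frac12\mathbf I$ and $\|\mathbf G(F_i)\|\le\delta$ for all $i$. For $\beta=|F_i|/M\le2/P$, we have $\beta H(\delta/\beta)\ge\delta\log(\delta/(e\beta))\ge1$. So (4.1) gives
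$$\Pr[\mathcal G^c]\le ne^{-\lambda\mathcal I(1)}+Pne^{-\lambda}\le(P+1)Re^{-\lambda\mathcal I(\sigma)}.\tag{4.6}$$
On $\mathcal G$, for all $i,j$,
$$\tfrac14\mathbf I\preceq\mathbf G_i\preceq P\delta\,\mathbf I,\qquad\|\mathbf G_i^{-1}-\mathbf G_j^{-1}\|\le16\|\mathbf G(F_i)-\mathbf G(F_j)\|\le16\delta.\tag{4.7}$$
By Lemma 8, it remains to bound $\Pr[\mathcal G\cap\{|c_m-1|>\sigma\}]$ for each $m$.

Fix $m$, and relabel the folds so that $m\in F_1$. Let $\mathbf b=\boldsymbol\psi_m/\|\boldsymbol\psi_m\|$, or a fixed unit vector if $\boldsymbol\psi_m=0$. Let $\mathbf a_i=\mathbf G_i^{-1}\mathbf b$, or $0$ if $\mathbf G_i$ is singular. On $\mathcal G$,
$$|c_m-1|\le|E|,\qquad E:=\sum_{i=2}^P\mathbf a_i^*\mathbf r(F_i).$$

**Step 2: Prediction from a small subsample.** Draw $j_1,\dots,j_T$ independently and uniformly from $[M]$, independently of the nodes. Let $\Pi=\{j_1,\dots,j_T\}$. For each $i$, let $\widetilde{\mathbf a}_i$ be the output $\mathbf z_T$ of (4.4) with $\mathbf Y_j=\mathbf X_j\mathbf 1_{\{j\notin F_i\}}$. Thus $\widetilde{\mathbf a}_i$ depends only on the drawn indices, on $x_m$, and on the nodes indexed by $\Pi\setminus F_i$.

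Let $\mathcal A$ be the event that $\|\widetilde{\mathbf a}_i-\mathbf a_i\|\le\eta$ for all $i$. For any realization of the nodes in $\mathcal G$, Lemma 11 and Markov's inequality show that $\mathcal A$ fails with conditional probability at most $48\alpha P/\eta^2=1/2$. Since $E$ depends only on the nodes,
$$\Pr[\mathcal G\cap\{|E|>\sigma\}]\le2\Pr[\mathcal G\cap\mathcal A\cap\{|E|>\sigma\}].\tag{4.8}$$

**Step 3: Reduction to one direction.** Let $B=[M]\setminus(F_1\cup\Pi)$, so that $|B|\ge(1-\delta)M$ by (4.5). We decompose $E=E_1+E_2+E_3+\widetilde{\mathbf a}_1^*\mathbf r(B)$, where
$$E_1=\sum_{i\ge2}(\mathbf a_i-\widetilde{\mathbf a}_i)^*\mathbf r(F_i),\qquad E_2=\sum_{i\ge2}\widetilde{\mathbf a}_i^*\mathbf r(F_i\cap\Pi),\qquad E_3=\sum_{i\ge2}(\widetilde{\mathbf a}_i-\widetilde{\mathbf a}_1)^*\mathbf r(F_i\setminus\Pi).$$

Fix $i\ge2$, and condition on the drawn indices and on all nodes outside $F_i$. This fixes $\mathbf a_i$ and $\widetilde{\mathbf a}_i$, while the nodes in $F_i$ remain independent with law $\rho$. Apply Lemma 9 with $t=4$, and also with $t=\eta$, which (4.5) permits for the set $F_i\cap\Pi$. Except with probability $8e^{-\lambda}$,
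$$|(\mathbf a_i-\widetilde{\mathbf a}_i)^*\mathbf r(F_i)|\le4\|\mathbf a_i-\widetilde{\mathbf a}_i\|,\qquad|\widetilde{\mathbf a}_i^*\mathbf r(F_i\cap\Pi)|\le\eta\|\widetilde{\mathbf a}_i\|.$$

Next let $\mathcal F$ be the $\sigma$-field generated by the drawn indices, $x_m$, and the nodes indexed by $\Pi$. Every $\widetilde{\mathbf a}_i$ is $\mathcal F$-measurable. Given $\mathcal F$, the nodes indexed by $B$ are independent with law $\rho$. One application of Lemma 9 to the whole sum $E_3$ gives
$$|E_3|\le4\max_i\|\widetilde{\mathbf a}_i-\widetilde{\mathbf a}_1\|,$$
except with probability $4e^{-\lambda}$.

On $\mathcal G\cap\mathcal A$, (4.7) gives $\|\widetilde{\mathbf a}_i\|\le5$ and $\|\widetilde{\mathbf a}_i-\widetilde{\mathbf a}_1\|\le16\delta+2\eta\le17\delta$. Hence, outside an event of probability at most $8Pe^{-\lambda}$,
$$|E_1|+|E_2|+|E_3|\le4P\eta+5P\eta+68\delta=77\delta\qquad\text{on }\mathcal G\cap\mathcal A.$$
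If also $|E|>\sigma$, then
$$|\widetilde{\mathbf a}_1^*\mathbf r(B)|>\sigma-77\delta.\tag{4.9}$$

**Step 4: Self-normalization.** We work on $\mathcal G\cap\mathcal A$ and put $\mathbf e=\widetilde{\mathbf a}_1-\mathbf a_1$. By (4.7), $\|\mathbf a_1\|\ge1/(P\delta)$, so $\|\widetilde{\mathbf a}_1\|\ge1/P$. Since $\mathbf G(B)\preceq\mathbf G_1$ and $\mathbf G_1\mathbf a_1=\mathbf b$,
$$\begin{aligned}\widetilde{\mathbf a}_1^*\mathbf G(B)\widetilde{\mathbf a}_1&\le\mathbf b^*\mathbf a_1+2\operatorname{Re}\mathbf b^*\mathbf e+\mathbf e^*\mathbf G_1\mathbf e\\&\le\|\mathbf a_1\|+2\eta+P\delta\eta^2\le\|\widetilde{\mathbf a}_1\|+4\eta\le(1+4\delta)\|\widetilde{\mathbf a}_1\|.\end{aligned}$$
For the $\mathcal F$-measurable unit vector $\mathbf z=\widetilde{\mathbf a}_1/\|\widetilde{\mathbf a}_1\|$, inequality (4.9) therefore implies
$$|\mathbf z^*\mathbf r(B)|\ge\frac{\sigma-77\delta}{1+4\delta}\,\mathbf z^*\mathbf G(B)\mathbf z .$$
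Because $\cos(\pi/P)\ge1-\delta$, some $P$-th root of unity $\zeta$ then satisfies
$$\operatorname{Re}(\zeta\mathbf z)^*\mathbf r(B)\ge\sigma'(\zeta\mathbf z)^*\mathbf G(B)(\zeta\mathbf z).$$
By Lemma 10, applied conditionally on $\mathcal F$, the probability that $\widetilde{\mathbf a}_1\ne0$ and that this holds for some $\zeta$ is at most $Pe^{-(1-\delta)\mathcal I(\sigma')\lambda}$.

**Step 5: The union bound.** By (4.8) and the choice of $\delta$,
$$\Pr[\mathcal G\cap\{|c_m-1|>\sigma\}]\le18P\,e^{-(1-\epsilon/2)\mathcal I(\sigma)\lambda}.$$
Sum over the $M=R\lambda$ nodes and add (4.6). The theorem follows, since $\lambda e^{-\epsilon\mathcal I(\sigma)\lambda/2}$ is bounded in terms of $\sigma$ and $\epsilon$. ∎

### 4.5. Two folds

*Proof of Proposition 3.* Use (4.1) with $\beta=1/2$ and the inequality $H(t)\ge(1-t)^2/2$ for $t\le1$. Except with probability $2ne^{-\sigma^2\lambda/20}$, both Gramians satisfy
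$$\mathbf G_i\succeq\tfrac12(1-0.45\sigma)\mathbf I\succeq0.275\,\mathbf I.$$

Let $m\in F_1$, and condition on the nodes in $F_1$. This fixes $\mathbf G_2^{-1}\boldsymbol\psi_m$, which has norm at most $1/0.275$ on the event above. Let $\mathbf z$ be its direction. If $|c_m-1|>\sigma$, then $|\mathbf z^*\mathbf r(F_2)|>0.275\sigma$. Since $0.275\cos(\pi/8)>1/4$, some eighth root of unity $\zeta$ has $\operatorname{Re}(\zeta\mathbf z)^*\mathbf r(F_2)>t:=\sigma/4$.

Optimizing $\theta$ in (4.2) bounds the probability of each of these eight events by
$$e^{-\lambda H(1+2t)/2}\le e^{-\lambda t^2/(1+2t/3)}\le e^{-\sigma^2\lambda/20}.$$
The case $m\in F_2$ is symmetric. As $n\le R\le M$, the total failure probability is at most $10Me^{-\sigma^2\lambda/20}\le\xi$. ∎

## 5. The lower bound

The space in Theorem 2 is the coupon collector example also used in [10]. Relative accuracy forces each point to be sampled nearly its expected number of times.

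**Lemma 12.** *Given $\sigma\in(0,1]$ and $\delta>0$, there are $c_1,p_0>0$ such that, for $0<p\le p_0$, $M\ge1$ and $X\sim\operatorname{Bin}(M,p)$,*
$$\Pr[X<Mp/(1+\sigma)]\ge c_1e^{-(1+\delta)\mathcal I(\sigma)Mp}.$$

*Proof.* Call this probability $q$, and put $t=Mp$. Fix $0<b<1/(1+\sigma)$ and assume $p\le1/2$. Under $\operatorname{Bin}(M,bp)$ the same event has probability $q'\ge1-O(1/t)$, by Chebyshev's inequality. The relative entropy of $\operatorname{Bin}(M,bp)$ with respect to $\operatorname{Bin}(M,p)$ is
$$M\Big[bp\log b+(1-bp)\log\frac{1-bp}{1-p}\Big]\le t\,(H(b)+2p).$$
The data processing inequality gives $q'\log(1/q)\le t(H(b)+2p)+\log2$.

Choose $b$ close to $1/(1+\sigma)$, then $p_0$ small and $t_0$ large. This proves the claim for $t\ge t_0$. For $t<t_0$, use $q\ge(1-p)^M\ge e^{-2t_0}$. ∎

*Proof of Theorem 2.* Let $\pi_j=\rho(\{j\})$, and let $n_j$ count the nodes equal to $j$. Then $\omega(j)=1/(N\pi_j)$. Exactness for the indicator of $j$ requires the weights at $j$ to sum to $1/N$. Under (1.1), each of them has modulus at most $(1+\sigma)/(MN\pi_j)$. So (1.1) implies
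$$n_j\ge M\pi_j/(1+\sigma)\qquad\text{for all }j.$$

Choose $\delta\in(0,1/2)$ with $(1+\delta)/(1-\delta)\le1+\epsilon$. At least $\delta N$ points have $\pi_j\le\bar\pi:=1/((1-\delta)N)$, and $\bar\pi\le p_0$ for large $N$.

Multinomial counts are negatively associated [6], so $\Pr[n_j\ge t_j\ \forall j]\le\prod_j\Pr[n_j\ge t_j]$ for any thresholds $t_j$. By Lemma 12, the success probability is at most
$$\exp\big(-c_1\delta N\,e^{-(1+\delta)\mathcal I(\sigma)M\bar\pi}\big).$$
This proves the first assertion.

For the second, take $\pi_j=1/(\Gamma N)$ for $j<N$ and put the remaining mass at $N$. With $h\equiv1$ we have $\|\boldsymbol\psi\|^2=N$ and $\max y=\Gamma$, so $R=\Gamma N$. Repeat the argument with $\bar\pi=1/R$. ∎

## 6. Conclusion

For independent nodes and a fixed tolerance $\sigma\le1$, exact quadrature with relatively accurate weights has worst-case sample complexity asymptotic to $N\log(N/\xi)/\mathcal I(\sigma)$. Cross-fitted least squares attains it.

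The lower bound concerns (1.1) and independent sampling. It does not concern positivity alone, nor selected nodes, for which linear-size $L^1$ discretizations exist [11]. It would be useful to reach the optimal rate with fewer folds, and to obtain a quantitative error term in Corollary 5.

## References

1. A. N. Avramidis and J. R. Wilson, A splitting scheme for control variates, *Oper. Res. Lett.* 14 (1993), 187–198.
2. F. Bělík, A. Narayan and J. Turnage, Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares, arXiv:2609.09506 (2026).
3. V. Chernozhukov et al., Double/debiased machine learning for treatment and structural parameters, *Econom. J.* 21 (2018), C1–C68.
4. M. B. Cohen and R. Peng, $\ell_p$ row sampling by Lewis weights, *Proc. STOC* (2015), 183–192.
5. M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney, Sparse sketches with small inversion bias, *Proc. COLT* (2021).
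6. K. Joag-Dev and F. Proschan, Negative association of random variables with applications, *Ann. Statist.* 11 (1983), 286–295.
7. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63 (1978), 207–212.
8. G. Migliorati and F. Nobile, Stable high-order randomized cubature formulae in arbitrary dimension, *J. Approx. Theory* 275 (2022), 105706.
9. D. Needell, N. Srebro and R. Ward, Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm, *Math. Program.* 155 (2016), 549–573.
10. S. Neumayer, M. Schäfer and T. Ullrich, Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature, arXiv:2610.32699 (2026).
11. V. Reis and T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147 (2026).
12. M. Talagrand, Embedding subspaces of $L_1$ into $\ell_1^N$, *Proc. Amer. Math. Soc.* 108 (1990), 363–369.
13. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012), 389–434.
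14. V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971), 264–280.

## Appendix A. Technical lemmas

### A.1. Proof of inequality (4.3)

The left side is convex in $w$, so it suffices to treat $a=|w|$ with $w\in[-1,1]$. Write $e^x=1+x+x^2g(x)$, where $g(x)=\int_0^1(1-t)e^{tx}dt$. The left side then equals
$$w^2\big[-\theta\sigma+\theta^2\Phi(w)\big],\qquad\Phi(w)=(1-\sigma w)^2\,g\big(\theta w(1-\sigma w)\big).$$

The function $g$ is log-convex, with $0<g'/g\le1$ and $g'(0)/g(0)=1/3$. Let $w\in(-1,1)$ and $x=\theta w(1-\sigma w)$. We claim that $(1-2\sigma w)g'(x)/g(x)\le1$. For $w\ge0$ this is immediate. For $w<0$ we have $x<0$, so $g'(x)/g(x)\le1/3$, while $1-2\sigma w\le3$.

Also $\theta\le\sigma/(1+\sigma)\le\sigma/(1-\sigma w)$. Therefore
$$(\log\Phi)'(w)=-\frac{2\sigma}{1-\sigma w}+\theta(1-2\sigma w)\frac{g'(x)}{g(x)}<0.$$
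The bracket is thus largest at $w=-1$, where it equals $e^{-\theta(1+\sigma)}-1+\theta=-\mathcal I(\sigma)$. ∎

### A.2. Proof of Lemma 4: Bounds on $R$

(a) We recall the standard argument, which also covers complex scalars. Let $\mathbf f_0$ be a basis of $\overline LV$ modulo null functions, arranged as a vector. The map $\mathbf B\mapsto\int\|\mathbf B\mathbf f_0\|\,d\mu$ is a norm on matrices. Hence
$$\int\|\mathbf B\mathbf f_0\|\,d\mu-\tfrac1n\log|\det\mathbf B|$$
attains its minimum at an invertible $\mathbf B$. Put $\mathbf f=\mathbf B\mathbf f_0$ and $\varrho=\|\mathbf f\|$, which is positive almost everywhere on $D_0$.

Differentiating along $(\mathbf I+t\mathbf A)\mathbf B$, for arbitrary $\mathbf A$, gives $\int\mathbf f\mathbf f^*\varrho^{-1}d\mu=\mathbf I/n$. Taking the trace shows that $\int\varrho\,d\mu=1$. We may then take $\boldsymbol\psi=\sqrt n\,\mathbf f/\varrho$, and $\|\boldsymbol\psi\|^2=n$ almost everywhere on $D_0$.

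(b) Since $|L|\le\sqrt k$ and $J\ge1$, we have $h\le k$, and so $y\le Q$. Let $U=\{|L|>\sqrt{k/J}\}$. Then $h=|L|^2$ on $U$, and $\int_{U^c}k\,d\mu\le Qp_J$. For $v\in V$, the bound $|v|^2\le k\|v\|_{L^2_\mu}^2$ gives
$$\|v\|^2_{L^2_\mu}\ge\int\frac{|Lv|^2}h\,d\mu\ge\int_U|v|^2d\mu\ge(1-Qp_J)\|v\|^2_{L^2_\mu}.$$
Consequently, wherever $h>0$,
$$\|\boldsymbol\psi(x)\|^2=\sup_{v\ne0}\frac{|L(x)v(x)|^2/h(x)^2}{\int|Lv|^2h^{-1}d\mu}\le\frac{|L(x)|^2k(x)}{h(x)^2(1-Qp_J)}\le\frac J{1-Qp_J}.\qquad∎$$

### A.3. Proof of Proposition 7: Necessity of admissibility

Let $\boldsymbol\phi=(\overline{\varphi_j}/\tau)_{j=1}^N$, so that $\mathbb E_\rho\boldsymbol\phi\boldsymbol\phi^*=\mathbf I$ and $\|\boldsymbol\phi\|^2\le Q$. Let $\mathbf e$ be the unit vector in the direction of $(\overline{\mathcal L(\varphi_j)})_j$. Write $\boldsymbol\phi_m=\boldsymbol\phi(x_m)$ and $\mathbf S=\frac1M\sum_m\boldsymbol\phi_m\boldsymbol\phi_m^*$.

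The weights of [2] satisfy $Mw_m/\omega(x_m)=\mathbf e^*\mathbf S^{-1}\boldsymbol\phi_m/\mathbf e^*\boldsymbol\phi_m$. With $\mathbf u_m=\boldsymbol\phi_m/\|\boldsymbol\phi_m\|$, we have $\cos\gamma(x_m)=|\mathbf u_m^*\mathbf e|$. The relative error at $x_m$ is therefore
$$\frac{|\mathbf u_m^*\mathbf g_M|}{\sqrt M\cos\gamma(x_m)},\qquad\mathbf g_M:=\sqrt M(\mathbf S^{-1}-\mathbf I)\mathbf e.\tag{A.1}$$

By the central limit theorem, $\mathbf g_M$ converges in law to a centered Gaussian vector $\mathbf g$. For every unit vector $\mathbf u\perp\mathbf e$,
$$\mathbb E|\mathbf u^*\mathbf g|^2=\mathbb E_\rho\big[|\mathbf u^*\boldsymbol\phi|^2|\mathbf e^*\boldsymbol\phi|^2\big]>0,$$
because $\mathbf e^*\boldsymbol\phi\ne0$ almost surely on $\{\boldsymbol\phi\ne0\}$.

By hypothesis, there are $a>0$ and infinitely many $M$ with $\rho(\cos\gamma\le2M^{-1/2})\ge a/M$. For such $M$, mark nodes in this set independently, so that each node is marked with overall probability $a/M$. The probability that exactly one node is marked tends to $ae^{-a}$.

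Condition on this event and on the index of the marked node. The other nodes are independent of the marked one and of each other, with a common law within total variation $O(1/M)$ of $\rho$. Since $\boldsymbol\phi$ is bounded, $\mathbf g_M$ has the same limit $\mathbf g$, and is asymptotically independent of the marked node.

Along a subsequence, the direction $\mathbf u_m$ of the marked node converges in law to a random unit vector $\mathbf u\perp\mathbf e$, independent of $\mathbf g$. By (A.1), the relative error at that node is at least $\frac12|\mathbf u_m^*\mathbf g_M|$. Along this subsequence, the failure probability has lower limit at least $ae^{-a}\Pr[|\mathbf u^*\mathbf g|>2\sigma]>0$. ∎
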